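\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Dis}[2]{\|#1\,,\,#2\|_{\mathcal P}}
\newcommand{\Aff}{\mathcal I_{\mathcal P}(Z_{trn},H)}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathbf e}
\newcommand{\rd}{\mathrm{rd}}

\begin{document}
\title{Splitting the Lazy Learner:\\ A Linear Law for Learning Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the square-root law of learning capacity can be improved by dividing a hypothesis among several learning machines. On an alphabet of $n$ symbols, the lazy learner, which returns all of its $m\ge n$ training examples, has capacity of order $\sqrt{n/m}$. We ask for the least capacity at which $k$ independently randomized machines can jointly determine every training set. The answer is of order $(n+\log m)/m$ for two machines, and of order $n/m$ for every fixed $k\ge3$. Hence, three machines can square the capacity of the lazy learner, and no bounded number of machines can do better. For binary observations, one, two and three machines have the three different optimal rates $1/\sqrt m$, $(\log m)/m$ and $1/m$. The lower bounds rest on an entropy argument and on a deconvolution of the binomial distribution. The matching machines report residues of the symbol counts.
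\end{abstract}

\section{Introduction}
In this paper, we work in the theory of learning proposed by Alabdulmohsin \cite{A14}. A learning machine turns $m$ i.i.d.\ observations into a hypothesis. Its \emph{capacity} measures the dependence between that hypothesis and one training example, in total variation and under the worst distribution. It equals the largest expected gap between true and empirical risk over all distributions and all losses with values in $[0,1]$.

Learning machines are partially ordered in \cite{A14}, with one machine lying below another if it can be simulated from the other's output. At the top is the \emph{lazy learner}, whose hypothesis is the training set. The \emph{square-root law} of \cite{A14} gives its capacity on $n$ symbols as asymptotically $\sqrt{(n-1)/(2\pi m)}$. No single machine can keep the whole training set for less.

Suppose, however, that $k$ machines are run independently on the same data, and that only their outputs taken together must determine the training set. Let $\kappa_k(m,n)$ be the least common bound on their capacities. We prove that, for all $2\le n\le m$:
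\begin{equation*}
\kappa_2(m,n)\asymp\frac{n+\log m}{m},\qquad\qquad
\kappa_k(m,n)\asymp\frac nm\quad\text{for each fixed }k\ge3 .
\end{equation*}
So the sample can be stored in three hypotheses, each of which has expected generalization gap $O(n/m)$ for every bounded loss and every distribution. This rate is optimal. Two hypotheses attain it exactly when the alphabet has $\Omega(\log m)$ symbols.

The closest earlier work concerns composition. Vanishing capacity was later called uniform generalization \cite{A15}. In \cite{A16} it was given a chain rule and shown to be equivalent to robust, or post hoc, generalization \cite{CLNRW}. Nissim, Smith, Steinke, Stemmer and Ullman \cite{NSSSU} constructed $O(\log m)$ algorithms on an alphabet of polynomial size, each with error close to $m^{-1/2}$, whose composition overfits. Their example with two algorithms assumes pseudorandom generators and an efficient analyst. Related failures are known for notions of privacy \cite{CN,BHGKM}. The aim of those constructions is to show that a guarantee can be lost. Our aim is to find the least possible capacity, with matching lower bounds, when every training set must be recovered exactly and the alphabet is smaller than the sample. In this range, we know of no earlier estimate of $\kappa_2$ or $\kappa_3$ beyond the upper bound given by the square-root law.

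Several of our tools are borrowed. Sharing a number through its residues goes back to secret sharing \cite{AB}, where a dealer supplies private randomness. Here, the sampling noise has to hide the residues. Our two-machine construction uses the smoothing of lattices \cite{MR}, averaging over linear codes \cite{Loeliger}, and fractional moments as in Gallager's expurgated bound \cite{Gallager}. The linear lower bound differentiates along a random family of distributions, as fingerprinting arguments do \cite{DSSUV}. The logarithmic lower bound uses a polynomial majorant in the manner of the Chebyshev--Markov--Stieltjes inequalities \cite{Szego}. It is related to the fact that a Gaussian mixture with few atoms cannot be very flat \cite{MWY}.

We begin with the basic concepts and then prove the two lower bounds. The constructions follow, with the longer one deferred to the appendix. We close by interpreting the results in the partial order of learning machines.

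\section{Notation}
The observation space is $\{1,\ldots,n\}$, and $p=(p_1,\ldots,p_n)$ is the distribution of the i.i.d.\ examples $Z_1,\ldots,Z_m$. As in \cite{A14}, machines ignore the order of the examples. We therefore identify a training set with its \emph{histogram} $X=(X_1,\ldots,X_n)$ of symbol counts. The histogram of $Z_2,\ldots,Z_m$ is $X'$, and $\ee_i$ is the $i$th unit vector. A machine $\LL$ is a kernel $W(h|x)$ from histograms to a countable hypothesis space.

The total variation distance is $\Dis\mu\nu=\frac12\|\mu-\nu\|_1$. Entropy and mutual information are $\mathbf H$ and $I$, and logarithms are natural. For real $\theta$, we write $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer. The letters $c$ and $\Gamma$ denote small and large positive absolute constants, which may change from line to line. We write $f\asymp g$ if $cg\le f\le\Gamma g$; when $k$ is said to be fixed, these two constants may depend on $k$.

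\section{Fundamental Concepts}
\subsection{Mutual Affinity and Capacity}
\begin{definition}[\cite{A14}]
Let $Z_{trn}$ be a uniformly chosen training example and let $H$ be the output of $\LL$. The mutual affinity $\Aff$ is the total variation distance between the law of $(Z_{trn},H)$ and the product of its marginals. The capacity of $\LL$ is $C^{(m)}(\LL)=\sup_p\Aff$.
\end{definition}

By symmetry, we may take $Z_{trn}=Z_1$. Let $\PP_i$ be the law of $H$ on the input $X'+\ee_i$. The law of $H$ is then $\bar\PP=\sum_ip_i\PP_i$, and $\Aff=\sum_ip_i\Dis{\PP_i}{\bar\PP}$.

\begin{lemma}\label{basic}
Every machine has the following properties:
\begin{enumerate}
\item[(a)] $\Aff\le2\sum_ip_i\Dis{\PP_i}{\nu}$ for every distribution $\nu$.
\item[(b)] Moving each $\PP_i$ by a distance of at most $\delta$ changes the affinity by at most $2\delta$.
\item[(c)] The derivative of $\bar\PP$ as $p$ moves in the direction $\ee_i-\ee_j$ is $m(\PP_i-\PP_j)$.
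\item[(d)] $p_i\,\E\, g(X'+\ee_i)=\frac1m\E[X_i\,g(X)]$ for every function $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from convexity and the triangle inequality. Part (c) is the product rule applied to the $m$ examples. Both sides of (d) equal $\E[\mathbb I\{Z_1=i\}g(X)]$.
\end{proof}

\subsection{Splittings}
\begin{definition}[Splitting]
The \emph{join} of $\LL_1,\ldots,\LL_k$ runs these machines on the same training set, with independent randomness, and returns all $k$ hypotheses. The machines \emph{split the lazy learner} if the output of their join always determines the histogram. We define $\kappa_k(m,n)$ as the infimum of $\max_jC^{(m)}(\LL_j)$ over all splittings.
\end{definition}

Equivalently, no two distinct histograms may share a possible output in every one of the machines. The quantity $\kappa_k(m,n)$ is non-increasing in $k$, since a constant machine can be added. It is non-decreasing in $n$, since machines can be restricted to a smaller alphabet. Independence is essential: with a shared secret key, a one-time pad would split the training set at zero capacity.

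\begin{example}[One Machine]\label{one}
When $k=1$, the machine is equivalent to the lazy learner, whose affinity is $\frac1{2m}\sum_i\E|X_i-mp_i|$. A binomial count satisfies $\E|X_i-mp_i|\ge\sqrt{mp_i(1-p_i)/2}$ if $1/m\le p_i\le1-1/m$ \cite{BK}. We apply this to the uniform distribution, and use the Cauchy--Schwarz inequality for the upper bound. The result is a finite-sample form of the square-root law:
\begin{equation*}
\sqrt{\frac{n-1}{8m}}\le\kappa_1(m,n)\le\sqrt{\frac n{4m}},\qquad 2\le n\le m .
\end{equation*}
\end{example}

\subsection{Rounding and Scales}
Our machines will report the rough size of a count. A fixed threshold near $x$ would cost capacity of order $\sqrt x/m$, so we round at random. Let $\varphi$ be the probability density proportional to $\exp(-1/(1-4t^2))$ on $|t|<\frac12$, and let $\psi(t)=\int_{t-1/2}^{t+1/2}\varphi$. Then $\psi$ is smooth, vanishes outside $(-1,1)$, and satisfies $\sum_{y\in\mathbb Z}\psi(t-y)=1$.

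\begin{definition}[Scale]
The random integer $\rd(t)$ equals $y$ with probability $\psi(t-y)$. A \emph{scale} of a count $x\ge0$ is the random number $\sigma=2^{\rd(\log_4(x+1))}$. All roundings are drawn independently.
\end{definition}

A scale always satisfies:
\begin{equation}\label{scale}
\sigma\ge1,\qquad \sigma^2/4<x+1<4\sigma^2 .
\end{equation}
Two scales of the same count differ by a factor of at most $2$. The laws of $\rd(t)$ and $\rd(t')$ are within distance $\Gamma|t-t'|$. In particular, the laws of the scales of $x$ and $x+1$ are within distance $\Gamma/(x+1)$.

\section{Main Results}
\subsection{A Linear Lower Bound}
We first show that a bounded number of machines cannot go below order $n/m$. If the support of $p$ is random, then most of the entropy of the sample lies in the identity of its symbols. Some machine must carry a $1/k$ share of this entropy. It can do so only by responding to the presence of individual rare examples.

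\begin{theorem}\label{linear}
Let $m,n\ge2$ and $k\ge1$. Put $D=\lceil e^{10k}\rceil$ and $N=\min\{\lfloor(n-1)/D\rfloor,\lfloor m/2\rfloor\}$. Then:
\begin{equation*}
\kappa_k(m,n)\ge\max\Big\{\frac1{8m},\ \frac N{72k^2m}\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix a splitting. Some machine has a set $G$ of outputs with probability $0$ on $m\ee_n$ and probability $1$ on $(m-1)\ee_n+\ee_1$. Take $p_1=1/(4m)$ and $p_n=1-p_1$. Then $\PP_1(G)\ge3/4$ and $\bar\PP(G)\le1/4$, so the affinity is at least $1/(8m)$.

Now let $N\ge1$, and fix $N$ disjoint blocks of $D$ symbols that do not contain the symbol $n$. Independently, draw $R_i$ uniformly from block $i$ and $\lambda_i$ uniformly from $[0,1]$. Give $R_i$ the probability $\lambda_i/m$, and give the remaining mass, which is at least $1/2$, to the symbol $n$. Let $Y_i$ be the number of examples equal to $R_i$. The pair $(Y,\lambda)$ is independent of $R$, and $\PP(Y_i\ge1)\ge\E(1-e^{-\lambda_i})=1/e$. Hence:
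\begin{equation*}
\mathbf H(X|\lambda)\ge\mathbf H(X|Y,\lambda)\ge\frac Ne\log D .
\end{equation*}
The $k$ hypotheses determine $X$ and are independent given $X$, so $\mathbf H(X|\lambda)\le\sum_jI(X;H_j|\lambda)$. Let $H$ be the hypothesis with the largest term. Each $Y_i$ has mean $1/2$, so its entropy is at most that of the geometric law with this mean, which is less than $1$. Since $X$ is a function of $(R,Y)$ and the $R_i$ are independent:
\begin{equation}\label{share}
\frac{N\log D}{ek}\le N+I(R;H|\lambda)\le N+\sum_{i=1}^NI(R_i;H\,|\,R_{-i},\lambda).
\end{equation}

Let $\gamma_i=\Dis{\PP_{R_i}}{\PP_n}\in[0,1]$, which is a function of $(R,\lambda)$. Replacing $\lambda_i$ by $0$ gives a hypothesis $H^0$ whose law does not depend on $R_i$. By Lemma \ref{basic}(c), the laws of $H$ and $H^0$ given $(R,\lambda)$ differ by at most the integral of $\gamma_i$ over $\lambda_i\in[0,1]$. We can therefore couple them so that $\PP(H\ne H^0)\le\E\gamma_i$. Reveal $H^0$, then whether $H=H^0$, and then $H$. The chain rule gives:
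\begin{equation*}
I(R_i;H\,|\,R_{-i},\lambda)\le\log2+\E\gamma_i\cdot\log D .
\end{equation*}
Together with Eq \ref{share} and $\log D\ge10k$, this yields $\frac1N\sum_i\E\gamma_i\ge\frac1{ek}-\frac{1+\log2}{10k}\ge\frac1{6k}$.

Finally, $\sum_ip_{R_i}\le p_n$, so the triangle inequality gives $\Aff\ge\frac1m\sum_i\lambda_i\gamma_i$ for every $(R,\lambda)$. Also:
\begin{equation*}
\E[\lambda_i\gamma_i]=\int_0^1\E\big[\gamma_i\,\mathbb I\{\lambda_i>t\}\big]dt\ge\int_0^1(\E\gamma_i-t)_+\,dt=\tfrac12(\E\gamma_i)^2 .
\end{equation*}
By convexity, the average affinity is at least $N/(72k^2m)$.
\end{proof}

\subsection{A Logarithmic Lower Bound for Two Machines}
Now let the observations be binary, and let $x$ be the number of ones. Write $b_p(x)=\binom mxp^x(1-p)^{m-x}$. Sampling noise blurs $x$ over a range of order $\sqrt m$. One might expect each machine to report one of about $\sqrt m$ values at no cost, so that two machines would just suffice. The next lemma reduces this allowance to order $\sqrt{m/\log m}$.

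\begin{lemma}[Binomial Majorant]\label{majorant}
There is an absolute constant $\Gamma_1\ge2$ such that the following holds for all large $m$. Let $d\le\log m$ be an odd positive integer, let $w=\lfloor\sqrt{m/d}\rfloor$, and let $x_0\in[m/3,2m/3]$ be an integer. There are finitely many reals $c_j$ and $p_j$, with $|p_j-x_0/m|\le\sqrt{d/m}$, such that:
\begin{equation*}
\frac{\mathbb I\{x_0\le x<x_0+w\}}w\le\sum_jc_jb_{p_j}(x)\ \text{ for all }x,\qquad
\sum_jc_j\le\Gamma_1,\qquad\sum_j|c_j|\le\Gamma_1^{\,d}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $T_d$ be the Chebyshev polynomial of degree $d$, and put:
\begin{equation*}
p=\frac{x_0}m,\qquad v=\frac{x-x_0}{\sqrt{md}},\qquad y=\frac{\sinh v}2,\qquad Q(y)=\frac{T_d(y)}{d\,y},\qquad f(x)=b_p(x)\,Q(y)^2 .
\end{equation*}
Since $d$ is odd, $Q$ is a polynomial. The absolute values of its coefficients sum to at most $3^d$. Thus $Q(y)^2=\sum_{|j|\le2d}\alpha_je^{jv}$ with $\sum_j|\alpha_j|\le9^d$. We have $b_p(x)e^{jv}=M_jb_{p_j}(x)$, where the log-odds of $p_j$ exceed those of $p$ by $j/\sqrt{md}$. Hence $|p_j-p|\le\sqrt{d/m}$. By Hoeffding's lemma, $M_j\le e^{j^2/(8d)}\le e^{d/2}$.

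By Stirling's formula, $b_p(x)\le\Gamma/\sqrt m$ everywhere and $b_p(x)\ge c/\sqrt m$ when $|x-x_0|\le\sqrt m$. Also, $|T_d(y)|=|\sin(d\arcsin y)|$ for $|y|\le1$. On the interval $x_0\le x<x_0+w$ we have $0\le y\le0.6/d$, so $|Q(y)|\ge2/\pi$ and $f(x)\ge c/\sqrt m$.

It remains to bound the total mass of $f$. If $|y|\le1$, then $|y|\ge|v|/2$ gives $Q(y)^2\le\min\{1,\,4m/(d(x-x_0)^2)\}$. These points contribute at most $\Gamma/\sqrt d$. If $|y|>1$, then $Q(y)^2\le(2|y|)^{2d}\le4^{-d}e^{2d|v|}$. These points contribute at most $2\cdot4^{-d}e^{d/2}\le\Gamma/\sqrt d$. Therefore, a suitable constant multiple of $\sqrt d\,f$ has all the required properties.
\end{proof}

\begin{theorem}\label{logarithm}
Let $m$ be large, and run two machines independently on $m$ binary observations. Suppose that a decoder recovers the number of ones from their outputs with probability at least $1/2$ on every training set. Then one of the machines has capacity at least $c\,(\log m)/m$.
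\end{theorem}
\begin{proof}
Let $L$ be the maximum of $1$ and $m$ times the larger capacity. We may assume that $L\le\log m$. Consider either machine, and let $F_p=\sum_xb_p(x)W(\cdot|x)$. By Lemma \ref{basic}(c), its affinity at $p$ is $p(1-p)\|\frac{d}{dp}F_p\|_1/m$. Hence:
\begin{equation}\label{lipschitz}
\|F_p-F_{p'}\|_1\le6L\,|p-p'|,\qquad p,p'\in[1/4,3/4].
\end{equation}

Let $d$ be the largest odd integer with $\Gamma_1^d\le m^{1/4}$, so that $d\asymp\log m$. Put $w=\lfloor\sqrt{m/d}\rfloor$, $\eta=1/(200\Gamma_1)$ and $t=\lfloor\eta m/(Lw)\rfloor$. Take $t$ consecutive intervals of $w$ integers, starting at $x_*=\lceil m/2\rceil$, and let $\nu=F_{x_*/m}$.

Fix one of the intervals, with left endpoint $x_0$, and put $p=x_0/m$. Let $\mu$ be the law of the output when $x$ is uniform on this interval. Lemma \ref{majorant} gives the pointwise inequality:
\begin{equation*}
\mu\le\sum_jc_jF_{p_j}\le\Gamma_1\nu+r,\qquad\text{where}\quad r=\Gamma_1|F_p-\nu|+\sum_j|c_j|\,|F_{p_j}-F_p| .
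\end{equation*}
By Eq \ref{lipschitz}, $\|r\|_1\le6\Gamma_1\eta+6Lm^{1/4}\sqrt{d/m}\le1/20$. Call an output $h$ \emph{bad} for this interval if $\mu(h)>2\Gamma_1\nu(h)$. A bad output has $\mu(h)\le2r(h)$, so the bad outputs have total probability at most $1/10$. Every other output satisfies, for all $x$ in the interval:
\begin{equation}\label{atom}
W(h|x)\le w\,\mu(h)\le2\Gamma_1w\,\nu(h).
\end{equation}

Now draw $x$ uniformly from all $tw$ points. We may take the decoder to be deterministic, so each pair of outputs is decoded correctly for at most one $x$. Applying Eq \ref{atom} to both machines, with their own distributions $\nu_1$ and $\nu_2$, we bound the probability of success by:
\begin{equation*}
\frac15+\frac1{tw}\sum_{h_1,h_2}(2\Gamma_1w)^2\nu_1(h_1)\nu_2(h_2)\le\frac15+\frac{8\Gamma_1^2L}{\eta\,d}.
\end{equation*}
Here, we used $w^2\le m/d$ and $tw\ge\eta m/(2L)$. The probability of success is at least $1/2$, so $L\ge cd$.
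\end{proof}

\subsection{Machines That Report Residues}
A residue of a count changes whenever that count increases by one. Nevertheless, it reveals little about any one example if its modulus is well below the standard deviation of the count. The next lemma shows that this remains true when the moduli depend on the data. One frequent symbol is left out, because its count is tied to the others by the total $m$.

\begin{lemma}[Residue Lemma]\label{residue}
Let $U$ be a random summary of a count vector $x$, with law $\QQ_x$. Let $a_i(U)$ be positive integers such that $a_i(U)\le20(x_i+1)^{11/24}$ whenever $\QQ_x(U)>0$. Fix a symbol $j$ with $p_j\ge m^{-1/50}$. Let $H$ consist of $U\sim\QQ_X$ and the residues $X_i\bmod a_i(U)$ for all $i\ne j$. Then:
\begin{equation*}
\Aff\le2\sum_ip_i\Delta_i+2\Delta_j+\frac{\Gamma n}m,\qquad\text{where}\quad\Delta_i=\E\,\Dis{\QQ_{X'}}{\QQ_{X'+\ee_i}} .
\end{equation*}
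\end{lemma}
\begin{proof}
By Lemma \ref{basic}(a), it suffices to show, for every $i\ne j$ with $p_i>0$, that:
\begin{equation}\label{pair}
\Dis{\PP_i}{\PP_j}\le\Delta_i+\Delta_j+\frac\Gamma{mp_i}.
\end{equation}
Condition on all coordinates of $X'$ other than $i$ and $j$. Their residues are then functions of $U$. The sum $N=X_i'+X_j'$ is fixed, and $V=X_i'$ is binomial with parameters $N$ and $\alpha=p_i/(p_i+p_j)$. Let $\beta$ be its mass function and let $v_0=\lfloor(N+1)\alpha\rfloor$ be its mode.

Write $\QQ_v$ for the law of $U$ when $(x_i,x_j)=(v,N+1-v)$, and let $\mu_v$ be the law of $(U,\,v\bmod a_i(U))$ under $\QQ_v$. The two conditional laws that we must compare differ by:
\begin{equation*}
\sum_v\big(\beta(v-1)-\beta(v)\big)\mu_v .
\end{equation*}
Replace $\QQ_v$ by $\QQ_{v_0}$ in the definition of each $\mu_v$. This moves $\mu_v$ by at most the sum of $\delta(t)=\Dis{\QQ_t}{\QQ_{t+1}}$ over the steps between $v$ and $v_0$. Since $\beta$ is unimodal, the weights $|\beta(v-1)-\beta(v)|$ of all $v$ that use the step from $t$ to $t+1$ sum to $\beta(t)$. So the total cost of the replacement is at most $\E\,\delta(V)$. Its average over the conditioning is at most $\Delta_i+\Delta_j$.

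After the replacement, we only need to compare $V\bmod a$ with $(V+1)\bmod a$, for $a\le20(v_0+1)^{11/24}$. By Fourier inversion, their distance is at most:
\begin{equation}\label{fourier}
\sum_{\xi=1}^{a-1}\big|\E\,\chi(\xi V/a)\big|\le a\exp\big(-8N\alpha(1-\alpha)/a^2\big).
\end{equation}
By the Chernoff bound, $N\ge m^{9/10}$ except with probability $\Gamma/m$. In that case, $1-\alpha\ge p_j\ge N^{-1/45}$. For $v_0\ge3$, it follows that:
\begin{equation*}
N\alpha(1-\alpha)\ge\tfrac12\min\{N\alpha,N^{44/45}\}\ge\tfrac14(v_0+1)^{44/45}.
\end{equation*}
Since $44/45>11/12$, Eq \ref{fourier} is at most $\Gamma/(v_0+1)$. The same bound on the distance is trivial for $v_0<3$. Finally, $v_0+1\ge(N+1)\alpha$, and $N$ is binomial with parameters $m-1$ and $p_i+p_j$. So $\E[1/((N+1)\alpha)]\le1/(mp_i)$, which proves Eq \ref{pair}.
\end{proof}

\begin{theorem}\label{three}
If $2\le n\le\log m$, then $\kappa_3(m,n)\le\Gamma n/m$.
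\end{theorem}
\begin{proof}
We may assume that $m$ is large. We build one machine for each prime $q\in\{2,3,5\}$. It sets aside $100n$ examples at random and reports them. The most frequent symbol among them, with ties broken by index, is its \emph{pivot} $j$. For each $i\ne j$, it takes the count of $i$ among the remaining $m'=m-100n$ examples. It reports a scale $\sigma_i$ of this count, and the residue of this count modulo the least power of $q$ that is at least $2\sigma_i^{2/3}$.

Suppose that two histograms with difference $d\ne0$ share an output of each machine. Since $\sum_id_i=0$, at least two coordinates of $d$ are nonzero. Let $\sigma$ be the smallest scale that any machine reports for a symbol with $d_i\ne0$. By Eq \ref{scale}, that symbol has $0<|d_i|<4\sigma^2$. For each machine, the least power of $q$ that is at least $2\sigma^{2/3}$ divides every non-pivot coordinate of $d$. It divides the pivot coordinate too, because the sum is zero. So all coordinates of $d$ are divisible by an integer that is at least $8\sigma^2$, a contradiction. Hence, the machines split the lazy learner.

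To bound the capacity, note that the pivot occurs at least $100$ times among the examples set aside. Thus:
\begin{equation*}
\PP(p_j<m^{-1/60})\le\sum_{i:\,p_i<m^{-1/60}}(100np_i)^{100}\le(100n)^{100}m^{-99/60}\le\frac1m .
\end{equation*}
The event that $Z_{trn}$ was set aside contributes at most $100n/m$ to the affinity. Given the examples set aside, the other $m'$ examples are i.i.d. If $p_j\ge m^{-1/60}$, then Lemma \ref{residue} applies to them, with $U$ the vector of reported scales. Here, $\Delta_j=0$, and $p_i\Delta_i\le\Gamma/m'$ by Lemma \ref{basic}(d). The total affinity is $O(n/m)$.
\end{proof}

With two machines, each modulus must be close to the standard deviation of its count. Theorem \ref{logarithm} suggests that treating the symbols separately would then cost a logarithm for every symbol. The logarithm can be paid only once if all the large counts are combined into a single checksum.

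\begin{theorem}\label{two}
If $2\le n\le m$, then $\kappa_2(m,n)\le\Gamma(n+\log m)/m$.
\end{theorem}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

\begin{theorem}[The Linear Law]\label{law}
For all $2\le n\le m$ and all $k\ge3$:
\begin{equation*}
\kappa_2(m,n)\asymp\frac{n+\log m}m,\qquad\qquad c^k\,\frac nm\le\kappa_k(m,n)\le\Gamma\,\frac nm .
\end{equation*}
\end{theorem}
\begin{proof}
In Theorem \ref{linear}, either $n\le D$ or $N\ge n/(2D)$. In both cases $\kappa_k\ge c^kn/m$, and this holds for $k=2$ as well. Theorem \ref{logarithm} and monotonicity in $n$ give $\kappa_2\ge c(\log m)/m$, where bounded $m$ is covered by Theorem \ref{linear}. The upper bound on $\kappa_2$ is Theorem \ref{two}. For $k\ge3$, use Theorem \ref{three} if $n\le\log m$ and Theorem \ref{two} otherwise.
\end{proof}

\section{Interpreting the Linear Law}
Every machine can be simulated from the lazy learner. So every machine on $n\le m$ symbols, including every empirical risk minimizer, lies below the join of the same three machines of capacity $O(n/m)$.

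\begin{example}
For Bernoulli trials, the empirical average has capacity asymptotic to $1/\sqrt{2\pi m}$, whereas a single randomly chosen example has capacity of order $1/m$ \cite{A14}. The second machine gains its low capacity by discarding almost all of the data. By Theorem \ref{law}, three machines with the same order of capacity can retain the empirical average exactly. By Theorem \ref{logarithm}, two such machines cannot, even if they may fail half of the time.
\end{example}

The law also compares the capacity of the lazy learner directly with that of its parts, on alphabets of any size.

\begin{corollary}
For all $m,n\ge2$ and $k\ge3$:
\begin{equation*}
c^k\,\kappa_1(m,n)^2\le\kappa_k(m,n)\le\Gamma\,\kappa_1(m,n)^2 .
\end{equation*}
In particular, if $n$ varies with $m$, then the lazy learner is a join of boundedly many machines of vanishing capacity if and only if $n/m\to0$.
\end{corollary}
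\begin{proof}
For $n\le m$, combine Example \ref{one} with Theorem \ref{law}. For $n>m$, monotonicity gives $c\le\kappa_1\le1$ and $c^k\le\kappa_k\le1$.
\end{proof}

When $n\ge m^{1+\delta}$ for a fixed $\delta>0$, Theorem \ref{linear} gives $\kappa_k\ge c/k^2$ for all $k\le c\,\delta\log m$. On such alphabets, exact recovery by machines of polynomially small capacity therefore needs $\Omega(\log m)$ machines.

\section{Conclusions}
We have determined the order of the capacity needed to store a training set in a fixed number of independent learning machines. For $n\le m$, the results are as follows:
\begin{enumerate}
\item Two machines improve the square-root law from $\sqrt{n/m}$ to $(n+\log m)/m$, and both terms are necessary.
\item Three machines achieve $n/m$, which is the square of the capacity of the lazy learner.
\item Any larger fixed number of machines gains at most a constant factor.
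\end{enumerate}
We have not optimized the constants or determined their dependence on $k$. The lower bounds cover deterministic machines, but our constructions are randomized, and the checksums in Theorem \ref{two} are obtained by a probabilistic argument.

\appendices
\section{Proof of Theorem \ref{two}}\label{appendix}
We fix a large absolute constant $K$, and then a constant $\ell_0\ge K^6$ that is large in terms of $K$. Below, $c$ and $\Gamma$ do not depend on $K$ or $\ell_0$, while constants in $O(\cdot)$ may. Define:
\begin{equation*}
\ell(j)=\ell_0\Big(\big(n/j\big)^{1/8}+\frac{\log m}j\Big)\quad(j\ge1),\qquad \ell(0)=\ell(1),\qquad
M=\sum_{j=1}^{n-1}\ell(j)^6=O(n+\log^6m).
\end{equation*}
The function $\ell$ is non-increasing, $\ell(j)\ge\ell_0$ for $j\le n$, and $\ell(tj)\le t^{-1/8}\ell(j)$ for $t,j\ge1$. We may assume that $m$ is large and that $m>68M$. Otherwise, $n/m$ is bounded below and the theorem is trivial.

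\subsection{The Two Machines}
The first machine uses the prime $q=2$, and the second uses $q=3$. On input $x$, each reports four things.
\begin{enumerate}
\item \emph{Scales.} It reports a scale $\sigma_i$ of every count. Rank the symbols so that $\sigma_{(0)}\ge\cdots\ge\sigma_{(n-1)}$, breaking ties by index; a subscript $(j)$ refers to the symbol of rank $j$. Let $s$ be the largest $j\ge1$ with $\sigma_{(j)}\ge\ell(j)^3$, or $0$ if there is none. The symbols of ranks $0,\ldots,s$ are \emph{high}, and the others are \emph{low}. The symbol of rank $0$ is the \emph{pivot} $i_0$, and $A$ is the set of the other $s$ high symbols. The list $(\sigma_{(0)},\ldots,\sigma_{(s)})$ is the \emph{key}. Put:
\begin{equation*}
\ell_i=\begin{cases}\ell(s)&\text{if $i$ is high,}\\ \sigma_i^{1/6}&\text{if $i$ is low,}\end{cases}\qquad\quad\rho_i=\frac{\sigma_i}{\sqrt{\ell_i}},\qquad\quad w_i=\frac{\rho_i^2}{K^3}.
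\end{equation*}
\item \emph{Locations.} It reports $y_i=\rd(x_i/w_i)$ for every $i$.
\item \emph{Residues.} For each low $i$, it reports $x_i\bmod a_i$, where $a_i$ is the least power of $q$ that is at least $\rho_i$.
\item \emph{Checksum.} If $s\ge1$, it reports $\sum_{j=1}^{n-1}u_jx_{(j)}\bmod J$.
\end{enumerate}
The modulus $J$ and the multipliers $u_j$ depend only on the machine and the key. We take $J$ to be a prime with:
\begin{equation}\label{modulus}
\prod_{i\in A}\frac{\rho_i}K\le J\le8\prod_{i\in A}\frac{\rho_i}K,
\end{equation}
such that $\lfloor\log_2J\rfloor$ is even for the first machine and odd for the second. Bertrand's postulate provides such a prime. Thus, the two machines never use the same $J$. We set $u_0=0$.

We will use four facts.
\begin{enumerate}
\item[(F1)] $\sum_i\ell_i\le(s+1)\ell(s)+\sum_{j=1}^{n-1}\ell(j)^{1/2}=O(n+\log m)$.
\item[(F2)] The low counts sum to at most $4M$.
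\item[(F3)] If $s\ge1$, every high symbol has $\rho_i\ge\ell(s)^{5/2}\ge K^3$. In particular, $J>3$.
\item[(F4)] In two runs on the same histogram, the pivot of either run is high in the other.
\end{enumerate}
The first three follow from the definition of $s$ and Eq \ref{scale}. For (F4), the pivot of one run has scale at least $\sigma_{(0)}/4$ in the other. If it were low there, we would have $\sigma_{(0)}<4\ell(s+1)^3$. The high counts would then sum to at most $64(s+1)\ell(s+1)^6\le64M$. With (F2), this contradicts $m>68M$.

\subsection{Choosing the Multipliers}
List the keys of both machines in one sequence, in non-decreasing order of $s$. For each key with $s\ge1$ in turn, draw $u_1,\ldots,u_{n-1}$ independently and uniformly modulo $J$. We impose three conditions and show that each fails with probability at most $1/4$. We can then fix multipliers that satisfy all three, and move to the next key.

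\emph{Condition 1.} This condition will make the checksum nearly uniform. Let $G_j(\theta)=\Gamma_0(1+\rho_{(j)}\|\theta\|)^{-2}$, where $\Gamma_0$ is the absolute constant in Eq \ref{envelope} below. We require:
\begin{equation}\label{cond1}
\sum_{\xi=1}^{J-1}\ \max_{\phi}\ \prod_{j=0}^sG_j(\phi+\xi u_j/J)\le e^{-s}.
\end{equation}
Suppose that $s=1$. We have $(1+\rho_{(0)}\|\phi\|)(1+\rho_{(1)}\|\phi+\theta\|)\ge1+\rho_{(1)}\|\theta\|$. So whenever $u_1\ne0$, the left side of Eq \ref{cond1} is at most $\Gamma(J/\rho_{(1)})^2\le\Gamma/K^2\le1/e$.

Suppose that $s\ge2$. Restricting $\phi$ to $\lceil\rho_{(0)}\rceil$ equally spaced points changes each factor by at most a factor of $4$. We bound the maximum by the sum over these points, on which $G_0$ sums to at most $\Gamma$. For fixed $\xi$ and $\phi$, the other $s$ factors are independent, and their means are at most $\Gamma(1/J+1/\rho_{(j)})$. By (F3), $J\ge\rho_{(j)}$ for $1\le j\le s$. So by Eq \ref{modulus}, the left side of Eq \ref{cond1} has mean at most $(\Gamma/K)^s\le e^{-s}/4$. Markov's inequality applies.

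\emph{Condition 2.} This condition limits the ambiguity left by the checksum. For $i\in A$, let $b_i$ be the least power of the \emph{other} machine's prime $q$ that is at least $\rho_i/2$. For $B\subseteq A$, define:
\begin{equation*}
\mathcal G_B=\big\{g\in\mathbb Z^A:\ |g_i|\le4w_i\ \text{for } i\in A,\quad b_i\mid g_i\ \text{for } i\in B\big\}.
\end{equation*}
We require that, for every $B$, at most $1+16^s|\mathcal G_B|/J$ vectors of $\mathcal G_B$ satisfy $\sum_{j=1}^su_jg_{(j)}\equiv0\pmod J$.

A vector that is not divisible by $J$ satisfies this congruence with probability $1/J$. On each ray from the origin, the nonzero points of $\mathcal G_B$ have the form $g,2g,\ldots,tg$. Since $J$ is coprime to every $b_i$, the first point $g$ is not divisible by $J$. So at most a fraction $1/J$ of these points is divisible by $J$. The expected number of nonzero solutions is therefore at most $2|\mathcal G_B|/J$. The condition fails with probability at most $2^s\cdot2/16^s\le1/4$.

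By (F3), $|\mathcal G_B|\le\prod_{i\in A}(17\rho_i/K^3)\prod_{i\in A\setminus B}\rho_i$. So Condition 2 and Eq \ref{modulus} bound the number of solutions by:
\begin{equation}\label{solutions}
1+\Big(\frac{272}{K^2}\Big)^s\prod_{i\in A\setminus B}\rho_i\ \le\ 2\prod_{i\in A\setminus B}\frac{272\rho_i}{K^2}.
\end{equation}

\emph{Condition 3.} This condition removes the remaining ambiguity. Consider one run of each machine on a common histogram. We mark with primes the run whose key comes later in the sequence, so $s'\ge s$. Let $\DD$ be the set of $d\in\mathbb Z^n$ such that:
\begin{itemize}
\item $\sum_id_i=0$, and $|d_i|<2\min\{w_i,w_i'\}$ for all $i$;
\item $a_i\mid d_i$ if $i$ is low in the unprimed run, and $a_i'\mid d_i$ if $i$ is low in the primed run;
\item the unprimed checksum of $d$ is zero, if $s\ge1$.
\end{itemize}
When the primed key has its turn, we require that no nonzero vector in any such set $\DD$ has primed checksum zero.

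Note that $\min\{w_i,w_i'\}\le\rho_i\rho_i'/K^3$. If $i$ is low in both runs, then $d_i$ is a multiple of $a_ia_i'\ge\rho_i\rho_i'$, so $d_i=0$. Thus, $\DD$ is supported on the set $\mathcal U$ of symbols that are high in at least one run. If $s'=0$, then $\mathcal U$ is a single symbol by (F4), and $\DD=\{0\}$. Assume from now on that $s'\ge1$.

First, we bound $|\DD|$. Let $E$ be the set of symbols that are high only in the primed run, and $B$ the set of those that are high only in the unprimed run. By (F4), $B\subseteq A$. For $i\in E$, there are at most $5\rho_i'/K^3$ choices of $d_i$. For $i\in A$, we have $\ell_i'\le\ell(s)$: either $\ell_i'=\ell(s')$, or $\ell_i'<\ell(j)^{1/2}$ for some rank $j>s'$. Hence $\rho_i'\ge\rho_i/2$ on $A$, and $b_i\mid a_i'$ on $B$.

Two vectors of $\DD$ that agree on $E$ therefore differ, on $A$, by one of the solutions counted in Eq \ref{solutions}. The coordinate $i_0$ is fixed by the zero sum. This also covers $s=0$, when $A$ is empty. The set $E\cup(A\setminus B)$ consists of the $s'$ primed high symbols other than $i_0$, and $\rho'_{i_0'}\le4\rho'_{i_0}$. So Eq \ref{modulus} gives:
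\begin{equation}\label{sizeD}
|\DD|\le2\prod_{i\in E\cup(A\setminus B)}\frac{544\rho_i'}{K^2}\le8\Big(\frac{544}K\Big)^{s'}J'<J'.
\end{equation}
No nonzero $d\in\DD$ is divisible by $J'$. Otherwise, since $J'$ is coprime to $2$, $3$ and $J$, the vectors $td/J'$ for $1\le t\le J'$ would all lie in $\DD$, contrary to Eq \ref{sizeD}. As the coordinates sum to zero, some coordinate other than $i_0'$ is nonzero modulo $J'$. So the primed checksum of $d$ vanishes with probability $1/J'$.

Second, we count the sets $\DD$ that can occur for a given primed key, with coordinates labelled by primed rank. Such a set is determined by $s$ and by the two ranks and two scales of each symbol of $\mathcal U$. Indeed, these data include the unprimed key, whose multipliers are already fixed.

Each symbol of $\mathcal U$ has both scales at least $\ell(s')^3/2$. Since $\ell(7s')^3<\ell(s')^3/2$, both of its ranks are less than $7s'$. Its primed scale is given by the key if it is high in the primed run. Otherwise, that scale is the unique power of two in $[\ell(s')^3/2,\ \ell(s')^3)$. It is therefore enough to specify:
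\begin{itemize}
\item the value $s\le s'$;
\item the set of ranks that $\mathcal U$ occupies in each run;
\item the ratio $\sigma_i/\sigma_i'\in\{\frac12,1,2\}$ at each of these ranks, in each run.
\end{itemize}
The ratios at the primed ranks give the unprimed scales, which fill the unprimed ranks in sorted order. We then know the pair of scales at every listed rank of both runs. Symbols with the same pair of scales are ordered by index in both runs, so the matching of ranks is determined. There are at most $\Gamma^{s'}$ such specifications. By Eq \ref{sizeD}, Condition 3 fails with probability at most $8(544\Gamma/K)^{s'}\le1/4$.

With the multipliers fixed, the machines split the lazy learner. For if two histograms share an output of each machine, their difference lies in the corresponding set $\DD$ and has zero checksums. It is therefore zero.

\subsection{The Checksum Is Nearly Uniform}
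We use two standard facts about the Gevrey class of order two, that is, the functions with $|f^{(j)}|\le\Gamma^{j+1}(j!)^2$ \cite[Ch.~1]{Rodino}. The class contains $\psi$ and is preserved by real-analytic changes of variable. Also, its compactly supported members satisfy $|\hat f(\eta)|\le\Gamma e^{-c\sqrt{|\eta|}}$. So this decay holds for $\psi$, and for $\Psi(z)=\psi(\log_4z)$ extended by zero to $z\le0$.

\begin{lemma}\label{window}
Let $V$ be Poisson with mean $\lambda\ge0$. There are weights $\omega_\lambda(\sigma)$, whose sum over $\sigma\in\{1,2,4,\ldots\}$ is at most $\Gamma$, with the following property. Let $F(x)=\Psi((x+1)/\sigma^2)\,\psi(x/w-y)$, where $0<w\le\sigma^2$ and $y\in\mathbb Z$. Then, for $\epsilon\in\{0,1\}$ and all $\theta$:
\begin{equation*}
\big|\E[F(V+\epsilon)\chi(\theta V)]\big|\le\omega_\lambda(\sigma)\Big(e^{-c\sigma^2\|\theta\|^2}+e^{-c\sqrt{w\|\theta\|}}\Big).
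\end{equation*}
\end{lemma}
\begin{proof}
If $\lambda\notin[\sigma^2/16,16\sigma^2]$, the left side is at most $\PP(\sigma^2/4-2<V<4\sigma^2)\le\Gamma e^{-2c\sigma^2}$, by the Chernoff bound. We then take $\omega_\lambda(\sigma)=\Gamma e^{-c\sigma^2}$.

At most five values of $\sigma$ remain. For these, expand both factors of $F$ by Fourier inversion. Since $|\E\chi(\theta V)|\le e^{-8\lambda\|\theta\|^2}$, the left side is at most:
\begin{equation*}
\iint|\hat\Psi(\eta_1)\hat\psi(\eta_2)|\exp\Big(-8\lambda\big\|\theta+\eta_1/\sigma^2+\eta_2/w\big\|^2\Big)\,d\eta_1d\eta_2 .
\end{equation*}
Where $|\eta_1|,|\eta_2|\le w\|\theta\|/4$, the exponential is at most $e^{-2\lambda\|\theta\|^2}$. The rest of the integral is at most $\Gamma e^{-c\sqrt{w\|\theta\|}}$. So we may take $\omega_\lambda(\sigma)=\Gamma$.
\end{proof}

Consider a high symbol of rank $j$ when $s\ge1$, and write $\ell=\ell(s)$ and $z=\rho_{(j)}\|\theta\|$. Then $\sigma^2\|\theta\|^2=\ell z^2$. By (F3) and $\ell\ge K^6$, we also have $w\|\theta\|=\rho_{(j)}z/K^3\ge\ell^2z$. So, for an absolute constant $\Gamma_0$, the bracket in Lemma \ref{window} is at most:
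\begin{equation}\label{envelope}
\big(e^{-cz^2}+e^{-c\sqrt z}\big)^\ell\le\big(\Gamma_0(1+z)^{-2}\big)^\ell=G_j(\theta)^\ell .
\end{equation}

Fix $p$, and condition on the value of $Z_1$. Let $h$ be a possible value of the first three reports, with $s\ge1$. Its probability given the input $x$ is a product $W(h|x)=\prod_iF_i(x_i)$. For high $i$, the factor $F_i$ has the form in Lemma \ref{window}. By Fourier inversion, replacing the checksum by a fresh uniform residue moves the law of the output by at most:
\begin{equation}\label{flat}
\sum_h\sum_{\xi=1}^{J-1}\Big|\E\Big[W(h|X)\,\chi\Big(\frac\xi J\sum_ju_jX_{(j)}\Big)\Big]\Big| .
\end{equation}

The vector $X'$ has the law of independent Poisson counts $V_i$, with means $\lambda_i=(m-1)p_i$, conditioned on their sum being $m-1$. This event has probability at least $1/(3\sqrt m)$. Its indicator is $\int_0^1\chi(\phi(\sum_iV_i-m+1))\,d\phi$, and for fixed $\phi$ the expectation factors over the symbols. We bound the high factors by Lemma \ref{window} and Eq \ref{envelope}, and the low factors by their absolute values. Since $\sum_\xi t_\xi^\ell\le(\sum_\xi t_\xi)^\ell$ for $t_\xi\ge0$, Condition 1 bounds the inner sum in Eq \ref{flat} by:
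\begin{equation*}
3\sqrt m\;e^{-s\ell(s)}\prod_{i\text{ high}}\omega_{\lambda_i}(\sigma_i)\prod_{i\text{ low}}\E\,F_i\big(V_i+\mathbb I\{Z_1=i\}\big).
\end{equation*}

Now sum over all $h$ with a given set of high symbols. The factors of each low symbol sum to at most $1$. Each high symbol has at most $4\sigma_i^2/w_i+2\le5K^3\ell(s)$ locations for each scale, and its weights sum to at most $\Gamma$. Hence, Eq \ref{flat} is at most:
\begin{equation*}
3\sqrt m\sum_{s=1}^{n-1}\binom n{s+1}\big(\Gamma K^3\ell(s)\big)^{s+1}e^{-s\ell(s)} .
\end{equation*}
We have $\binom n{s+1}\le m(en/s)^s$. For large $\ell_0$, each of $(en/s)^s$ and $(\Gamma K^3\ell(s))^{s+1}$ is at most $e^{s\ell(s)/3}$. Also, $s\ell(s)\ge\ell_0\log m$. So the total is at most $3m^{5/2-\ell_0/3}\le1/m$.

A fresh uniform residue adds no affinity to the first three reports. By Lemma \ref{basic}(b), the checksum therefore adds at most $2/m$.

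\subsection{The Affinity of the First Three Reports}
The first three reports are defined for count vectors of any total. Let $U$ consist of the scales and locations, with law $\QQ_x$. To compare $x$ with $x+\ee_i$, first couple the scales. If they agree, couple the locations, of which only $y_i$ has a different law. Since $1/w_i=K^3\ell_i/\sigma_i^2$ and $\ell_i\ge1$, Eq \ref{scale} gives:
\begin{equation*}
\Dis{\QQ_x}{\QQ_{x+\ee_i}}\le\frac{\Gamma K^3}{x_i+1}\,\E\big[\ell_i\,\big|\,\text{input }x+\ee_i\big].
\end{equation*}
With $\Delta_i$ as in Lemma \ref{residue}, Lemma \ref{basic}(d) and (F1) now yield:
\begin{equation*}
\Delta:=\sum_ip_i\Delta_i\le\frac{\Gamma K^3}m\,\E\sum_i\ell_i=O\Big(\frac{n+\log m}m\Big).
\end{equation*}

Suppose that $n\ge\log^6m$. The three reports on $X'$ and on $X'+\ee_i$ agree whenever $U$ agrees and $i$ is high. By (F2), $Z_1$ is low with probability at most $4M/m=O(n/m)$. Apply Lemma \ref{basic}(a), with $\nu$ the law of the reports on $X'$. The affinity is at most $2\Delta+O(n/m)$.

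Suppose that $n<\log^6m$. The symbols of probability at least $1/(2n)$ have total mass at least $1/2$. So one of them, say $j$, has $\Delta_j\le2\Delta$. Since $m$ is large, $p_j\ge m^{-1/50}$. By (F2), this symbol is low only if $X_j'\le4M=O(\log^6m)$, which has probability $O(1/m)$. By Lemma \ref{basic}(b), we may delete its residue from the output at a cost of $O(1/m)$. Set $a_i=1$ for high symbols. The low symbols have $a_i<3\sigma_i^{11/12}\le6(x_i+1)^{11/24}$, so Lemma \ref{residue} applies. The affinity is at most $6\Delta+O(n/m)$.

In both cases, and for every $p$, each complete machine has affinity $O((n+\log m)/m)$. This proves Theorem \ref{two}.

\end{document}
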